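# Formation Time of a Single Dining Club in the Kolkata Paise Problem with and without Taxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A food tax leaves the expected meal of a dining club member unchanged, so without freeloaders it has no effect on the replicator dynamics of the Kolkata Paise Restaurant Problem. We show that in a finite population it can shorten the formation of a club exponentially. We consider $N$ agents ($N$ large and even) and $N$ equally ranked restaurants. There are no freeloaders, and a lone agent is a club of size one. Agents meet in random pairs and may switch clubs after comparing recent meals. Without sharing, every imitation rule based on the two agents' own service records needs $\Omega(\sqrt{N/\log N})$ days, starting from lone agents, to improve appreciably on the uncoordinated mean meal size $1-1/e$. If clubs collect any fraction $\theta>0$ of the tax that equalizes their members' meals, then imitating the better-fed agent produces a single club in $O(\log N)$ days from every initial state. This holds for any fixed memory and any tolerance $O(\theta/\sqrt N)$, and the order $\log N$ is optimal. Two examples show that the speed-up can fail with a slightly larger tolerance, and that the tax can hurt a club which competes with a group of free agents.

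## I. Introduction

In the Kolkata Paise Restaurant Problem (KPRP) [1], each of $N$ agents visits one of $N$ restaurants, and each restaurant serves one visitor. Independent uniform choices feed a fraction $1-1/e$ of a large population. Simulations of crowd-avoiding strategies reach about $0.8$ within a few days [2], and a greedy variant is reported to feed everyone after about $eN$ days [3].

Harlalka, Belmonte and Griffin [4] introduced dining clubs, whose members visit distinct restaurants. They showed that a single club takes over an infinite population under the replicator dynamic. They also found the tax rate that equalizes members' meals, and observed that it does not alter this dynamic unless there is cheating. They left open the case in which the number of clubs is proportional to $N$. Harlalka and Griffin [5] simulated two clubs in a finite population, with agents comparing meals averaged over $M$ days and ignoring differences below a tolerance $\tau$. They saw effects of redistribution that are absent from the infinite model, and also asked about many clubs. We know of no earlier bound on the time needed for many clubs to merge.

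Related time scales are known for other models. From $N$ distinct opinions, the 3-Majority consensus dynamic takes $\sqrt N$ rounds up to logarithmic factors [7, 8]. Our lower bound uses the drift and concentration approach of those papers. Externally imposed environmental noise can shorten the fixation time of a two-species voter model to order $(\log N)^2$ [9]. Comparisons of realized payoffs need not follow expected payoffs, a point that goes back at least to Schlag [6].

We study the switching process of [5] with any number of clubs. There are no freeloaders, and an agent who is alone counts as a club that can recruit. For large even $N$ we prove the following.

1. Without sharing, start from $N$ lone agents and use any rule that depends only on the service records of the two agents who meet. With high probability, the mean meal size stays at most $1-1/e+o(1)$ for $\frac1{100}\sqrt{N/\log N}$ days, whatever the memory $M$.
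2. With any fraction $\theta\in(0,1]$ of the equalizing tax, fixed $M$ and $\tau=O(\theta/\sqrt N)$, a single club forms in $O(\log N)$ days from every initial state, in expectation and with high probability. The constant does not depend on $\theta$. From lone agents, no pairwise rule can use fewer than $\log_2N$ rounds.
3. For $\theta=1$, the tolerance allowed in item 2 is optimal up to a factor of order $\sqrt{\log\log N}$.
4. For $M=1$ and $\tau=0$, every $\theta>0$ reverses the direction of selection between one club and a group of free agents, in the limit $N\to\infty$.

The idea behind item 2 is that a tax makes luck collective. The expected meals of clubs with about $k$ members differ by only $O(k/N)$, while their realized averages fluctuate by about $k^{-1/2}$. Without a tax, members win and lose their comparisons almost independently. With a tax, agents who were served equally often are ranked by their clubs' averages, so a lucky club gains a constant fraction of its size in one round. The difficulty is to prove this for all size profiles, and to show that the fluctuations do not systematically favour small clubs.

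Section II defines the model. Sections III and IV treat the cases without and with a tax, Section V gives the two examples, and Section VI lists open questions.

## II. Mathematical Model

Let $N$ be even. The agents are partitioned into clubs of sizes $k_1,\dots,k_m$, and $\beta_i=k_i/N$. A *round* consists of $M$ days followed by a reshuffle.

Each day, every club independently assigns its members to distinct restaurants, uniformly at random. Each restaurant serves a uniformly chosen visitor. We realize this choice by giving every visit an independent uniform *arrival time* in $(0,1)$ and serving the first arrival. Let $B_{a,d}$ indicate that agent $a$ is served on day $d$, and put

$$X_a=\sum_{d=1}^M B_{a,d},\qquad A_i=\frac1{Mk_i}\sum_{a\in i}X_a .$$

Suppose a fraction $A$ of a club is served on some day. The tax rate that equalizes that day's meals is $1-A$, which is the rate $\kappa^*$ of [4] evaluated at the realized outcome. We let clubs charge $\kappa=\theta(1-A)$, where $\theta\in[0,1]$, and divide the proceeds equally among their unserved members. The average meal of $a\in i$ over the round is then

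$$S_a=(1-\theta)\frac{X_a}{M}+\theta A_i .$$

In the reshuffle, agents are paired by a uniformly random perfect matching. If $a$ and $b$ are paired and $S_a>S_b+\tau$, then $b$ joins the club of $a$. Here $\tau\ge0$, and all moves are simultaneous. The cases $\theta=0$ and $\theta=1$ are the processes simulated in [5]. Let $T$ be the number of rounds until one club remains. From then on, everyone eats every day.

For a family of clubs with total share $\bar\beta$, the probability that none of their members reaches a given restaurant by time $u$ is $h(u)=\prod_l(1-\beta_lu)$. We have $h(u)\ge1-u$, and likewise $-h'(u)\ge\bar\beta(1-u)$. Integration by parts gives

$$\int_0^1(1-2u)h(u)\,du=-\int_0^1u(1-u)h'(u)\,du\ \ge\ \frac{\bar\beta}{12}. \tag{1}$$

Let $h_i$ be this function for all clubs other than $i$. A member of club $i$ is served with probability $p_i=\int_0^1h_i(u)\,du$. This is also the member's expected meal, for every $\theta$. Moreover,

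$$p_i-p_j=(\beta_i-\beta_j)\int_0^1u\prod_{l\ne i,j}(1-\beta_lu)\,du, \tag{2}$$

so larger clubs eat better on average. The population mean meal size is $\langle S\rangle=1-\prod_l(1-\beta_l)$.

We use the method of bounded differences [10] in the following form. Suppose the $s$-th increment of the Doob martingale of $Y$ lies, given the past, in an interval of length $c_s$. Then $\mathbb E e^{\lambda(Y-\mathbb EY)}\le \exp(\lambda^2\sum c_s^2/8)$ and $\operatorname{Var}Y\le\sum c_s^2/4$.

**Lemma 1.** *Let the arrival times be independent, with arbitrary densities. Let $I$ be a set of agents such that every club meeting both $I$ and its complement has at most $N/2$ members. Let $Y$ be a function of $(B_{a,d})_{a\in I,\,d\le M}$ that changes by at most $1$ when one indicator changes. Then*

$$\mathbb E e^{\lambda(Y-\mathbb EY)}\le e^{34M|I|\lambda^2},\qquad \operatorname{Var}Y\le68M|I| .$$

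*Proof.* Reveal the visits (restaurant and arrival time) day by day, taking the agents outside $I$ first on each day. Compare two possible visits of the next agent $a$, to restaurants $r$ and $r'$. Couple the two futures by exchanging $r$ and $r'$ for the unrevealed members of $a$'s club on that day. The outcomes differ only at $r$ and $r'$, so at most four indicators differ. The increment therefore has range at most $4$.

If $a\notin I$, each agent of $I$ is still uniformly distributed over at least $N/2$ restaurants. One of them visits $r$ or $r'$ with probability at most $4|I|/N$, so the range is at most $16|I|/N$. The squared ranges sum to at most $M(16|I|+256|I|^2/N)\le272M|I|$. ∎

## III. Club Formation without a Safety Net

We allow a wide class of rules in this section. The *record* of agent $a$ in a round is $x_a=(B_{a,1},\dots,B_{a,M})$. Under a *private rule*, when $a$ and $b$ are paired, $b$ joins the club of $a$ with probability $G(x_a,x_b)$, and $a$ joins the club of $b$ with probability $G(x_b,x_a)$. Different pairs decide independently. The function $G$ is arbitrary and may depend on $N$, $M$ and the round number. The process of Section II with $\theta=0$ is a private rule for every $\tau$.

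**Theorem 1.** *Let $N$ be sufficiently large and even, and start from $N$ clubs of size one. For every $M\ge1$ and every private rule, with probability at least $1-1/N$, no club has more than $L=50\sqrt{N\log N}$ members during the first $t_0=\frac1{100}\sqrt{N/\log N}$ days. On this event, throughout those days,*

$$\langle S\rangle\le1-1/e+O\big(\sqrt{\log N/N}\big).$$

*Proof.* Suppose all clubs have at most $L\le N/2$ members. Fix a club $j$ of size $k$, let $k'$ be its next size, and condition on the matching. Given the records, each pair with $a\in j$ and $b\in i\ne j$ contributes to $k'-k$ an independent term in $[-1,1]$ with mean

$$g(x_a,x_b)=G(x_a,x_b)-G(x_b,x_a).$$

On one day, the laws of $(B_{a,d},B_{b,d})$ and $(B_{b,d},B_{a,d})$ have total variation distance $|p_i-p_j|$. By (2), this is at most $L/(2N)$. The days are independent, $g$ is antisymmetric and $|g|\le1$, so $|\mathbb Eg(x_a,x_b)|\le ML/(2N)$.

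The sum of the terms $g(x_a,x_b)$ involves at most $2k$ agents and changes by at most $2$ when one indicator changes. Apply Lemma 1 to half this sum, and Hoeffding's lemma to the decisions given the records. For $\lambda\ge0$ we get

$$\mathbb Ee^{\lambda k'}\le\exp\Big(k\Big[\lambda+M\Big(\frac{\lambda L}{2N}+273\lambda^2\Big)\Big]\Big). \tag{3}$$

Let $n=\lfloor t_0/M\rfloor$, which we may assume is positive. Put $\lambda_*=1/(2184\,t_0)$ and $\lambda_t=(2-t/n)\lambda_*$ for $0\le t\le n$. Since $L/N=1/(2t_0)$,

$$M\Big(\frac{\lambda_{t+1}L}{2N}+273\lambda_{t+1}^2\Big)\le M\lambda_*\Big(\frac LN+1092\lambda_*\Big)=\frac{M\lambda_*}{t_0}\le\lambda_t-\lambda_{t+1}.$$

Stop at round $n$, or earlier if some club exceeds $L$. By (3), the stopped process $e^{\lambda_tk_j(t)}$ is a supermartingale. So club $j$ exceeds $L$ at the stopping time with probability at most $e^{2\lambda_*-\lambda_*L}$. Since $\lambda_*L>2.28\log N$, a union bound over the $N$ clubs proves the first claim.

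The second claim follows from $\prod_l(1-\beta_l)\ge\exp(-1/(1-L/N))$. ∎

## IV. Club Formation with a Safety Net

We return to the reshuffle of Section II.

**Theorem 2.** *For every $M\ge1$ and $\nu\ge0$ there are constants $C_*$ and $N_0$ with the following property. Let $N\ge N_0$ be even, $\theta\in(0,1]$ and $0\le\tau\le\nu\theta/\sqrt N$. Then, from every initial partition,*

$$\mathbb P(T>t)\le C_*Ne^{-t/C_*}\qquad(t=0,1,2,\dots).$$

*In particular, $T=O(\log N)$ in expectation and with probability at least $1-1/N$.*

A club can at most double in one round, under this or any other rule in which agents can only join their partner's club. Hence $T\ge\log_2N$ from lone agents, and the order in Theorem 2 is optimal.

We assume the hypotheses of Theorem 2 throughout this section. The letter $C$ denotes constants that depend only on $M$. Fix a partition with $m\ge2$ and $k_1\le\dots\le k_m$. Let $\chi(z)$ equal $1$ for $z>\tau$, equal $-1$ for $z<-\tau$, and equal $0$ otherwise. Define

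$$\psi_{ij}=\frac1{k_ik_j}\sum_{a\in i,\ b\in j}\chi(S_a-S_b)=-\psi_{ji},\qquad R_j=\sum_{i\ne j}\frac{k_i}{N-1}\,\psi_{ji}.$$

Then $|R_j|\le1$. Averaging over the matching, the next size of club $j$ satisfies

$$\mathbb E[k_j'\mid\text{meals}]=k_j(1+R_j). \tag{4}$$

### A. Reduction to club averages

**Lemma 2.** *Let the arrival times be independent, with a density that depends only on the club. Suppose $k_i\ge k_j$ and that the resulting service probabilities satisfy $p_i\ge p_j$. Then there is an odd nondecreasing function $\Psi:\mathbb R\to[-1,1]$, with $\Psi(z)\ge1/(M+1)$ for $z>\tau/\theta$, such that*

$$\mathbb E\psi_{ij}\ge\mathbb E\Psi(A_i-A_j)-Ck_j^{-1/2}.$$

*Proof.* Let $\mu_i$ be the empirical distribution of $X_a$ in club $i$. Its mean is $\mathrm{Bin}(M,p_i)$. Lemma 1, applied to each count $k_i\mu_i(x)$, gives $\mathbb E\|\mu_i-\mathrm{Bin}(M,p_i)\|_1\le Ck_i^{-1/2}$. The same holds for $j$. Now

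$$\psi_{ij}=\sum_{x,y}\mu_i(x)\mu_j(y)\,\chi\Big((1-\theta)\frac{x-y}M+\theta(A_i-A_j)\Big).$$

Replacing $\mu_i$ and $\mu_j$ by their means changes this by at most the sum of the two $\ell^1$ distances. The summand's last factor is nondecreasing in $x$, so then replacing $\mathrm{Bin}(M,p_i)$ by $\mathrm{Bin}(M,p_j)$ cannot increase the sum. The result is $\Psi(A_i-A_j)$, where

$$\Psi(z)=\mathbb E\chi(\Omega+\theta z),\qquad \Omega=(1-\theta)(X-X')/M,$$

and $X,X'$ are independent $\mathrm{Bin}(M,p_j)$ variables.

The variable $\Omega$ is symmetric, so $\Psi$ is odd and nondecreasing, and $2\Psi(z)=\mathbb E[\chi(\Omega+\theta z)-\chi(\Omega-\theta z)]$. For $\theta z>\tau$, the difference is nonnegative, and it equals $2$ when $X=X'$. That event has probability at least $1/(M+1)$. ∎

### B. Larger clubs are almost never at a disadvantage

A club with the higher expected meal can lose most of its comparisons, because the distribution of $A_i$ is skewed. The next lemma bounds this effect uniformly in the sizes of all other clubs.

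**Lemma 3.** *If $k_i\ge k_j$, then $\mathbb E\psi_{ij}\ge-Ck_j^{-1/6}$.*

*Proof.* Write $k=k_j$, $\ell=k_i$ and $D=A_i-A_j$. We may assume $k\ge48$. It suffices to prove that

$$\mathbb P(D\le x)+\mathbb P(D\le-x)\le1+Ck^{-1/6}\qquad\text{for all }x. \tag{5}$$

To see this, take $\Psi$ from Lemma 2, which applies by (2). For $0<y<1$, the set $\{\Psi>y\}$ is empty or a half-line, and $\{\Psi<-y\}$ is its mirror image. So (5) gives $\mathbb P(\Psi(D)>y)-\mathbb P(\Psi(D)<-y)\ge-Ck^{-1/6}$. Integrating over $y$ and using Lemma 2 proves the claim.

*Step 1: separating the two clubs.* Let $\mathcal G$ be generated by the visits of all agents outside $i$ and $j$. For a *slot* $s$, meaning a day and a restaurant, let $q_s\in(0,1]$ be the first arrival time of such an agent, or $1$ if there is none. Call a visit of $i$ or $j$ *early* if it arrives before $q_s$.

Let $Y_i$ and $Y_j$ count the early visits of the two clubs, and let $Q$ count the slots with an early visit from both. Each of these $Q$ slots is decided by an independent fair coin. Let $H$ be a simple random walk independent of $(\mathcal G,Y_i,Y_j,Q)$. We may then write the numbers of meals won by the two clubs as $Y_i-(Q-H_Q)/2$ and $Y_j-(Q+H_Q)/2$. With $\gamma=\frac12(1/k+1/\ell)\in[\frac1{2k},\frac1k]$,

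$$MD=\frac{Y_i}\ell-\frac{Y_j}k+\frac Q2\Big(\frac1k-\frac1\ell\Big)+\gamma H_Q\ \ge\ \frac{Y_i}\ell-\frac{Y_j}k+\gamma H_Q .$$

Given $\mathcal G$, the early-visit indicators of one club at distinct slots are nonpositively correlated, and the two clubs are independent. Hence $\operatorname{Var}(Q\mid\mathcal G)\le\mathbb E[Q\mid\mathcal G]\le Mk$. Let $n=\lfloor\mathbb E[Q\mid\mathcal G]\rfloor$ and

$$Z=\frac{Y_i}\ell-\frac{Y_j}k+\gamma H_n .$$

We have $\mathbb E(H_Q-H_n)^2=\mathbb E|Q-n|\le C\sqrt k$. Markov's inequality therefore gives

$$\mathbb P(MD<Z-k^{-2/3})\le k^{4/3}\cdot k^{-2}\cdot C\sqrt k=Ck^{-1/6}. \tag{6}$$

*Step 2: $Z$ is a sum of independent variables.* Given $\mathcal G$, the three terms of $Z$ are independent. Also $\mathbb E[Z\mid\mathcal G]=0$, since $Y_i/\ell$ and $Y_j/k$ both have conditional mean $\sum_sq_s/N$.

We use the classical method of real zeros [11]. On one day, the number of early visits of club $j$ has conditional generating function $e_k(z_1,\dots,z_N)/\binom Nk$. Here $e_k$ is the elementary symmetric polynomial and $z_r=1-q_r+q_rz$.

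If $\operatorname{Im}z>0$, all zeros of $x\mapsto\prod_r(x+z_r)$ lie in the open lower half-plane. By the Gauss–Lucas theorem, so do the zeros of its $(N-k)$-th derivative. The value of that derivative at $0$ is $(N-k)!\,e_k$, so $e_k\ne0$. The generating function has nonnegative coefficients and no zeros in the upper half-plane. Its zeros are therefore real and nonpositive, and it is the generating function of a sum of independent Bernoulli variables.

The same applies to club $i$ and to every day. So, given $\mathcal G$, the variable $Z$ is distributed as a sum of independent variables, each within $1/k$ of its mean.

*Step 3: the variance.* Let $v$ and $w$ be the averages of $q_s(1-q_s)$ and $q_s^2$ over the $N$ slots of the first day. Conditioning further on the restaurants visited shows that $\operatorname{Var}(Y_j\mid\mathcal G)\ge kv$. Also $n\ge k\beta_iw-1$. Thus

$$\sigma^2:=\operatorname{Var}(Z\mid\mathcal G)\ge\frac{k(v+\beta_iw)-1}{4k^2}.$$

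For $u<1$ we have $\mathbb P(q_s>u)=h(u)$, where $h$ is taken over the clubs other than $i$ and $j$. By (1), $\mathbb Ev\ge(1-2\beta_i)/12$. Also $\mathbb Ew\ge\int_0^12u(1-u)\,du=1/3$. Hence $\mathbb E(v+\beta_iw)\ge1/12$.

The coupling in the proof of Lemma 1 changes at most two of the $q_s$, and $0\le q(1-q)+\beta_iq^2\le1$. Bounded differences gives $\operatorname{Var}(v+\beta_iw)\le1/N$. So the event $\Gamma=\{v+\beta_iw\ge1/24\}$ has probability at least $1-576/N$. On $\Gamma$ we have $\sigma^2\ge1/(192k)$.

*Step 4: normal approximation.* Let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem for independent summands [12, §XVI.5] bounds the error of the normal approximation by $6\sigma^{-3}$ times the sum of the absolute third central moments. Here this gives

$$\sup_x|\mathbb P(Z\le x\mid\mathcal G)-\Phi(x/\sigma)|\le\frac6{k\sigma}.$$

On $\Gamma$, both $1/(k\sigma)$ and $k^{-2/3}/\sigma$ are at most $Ck^{-1/6}$. Together with (6), this yields

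$$\mathbb P(MD\le x)\le\mathbb E[\mathbf 1_\Gamma\Phi(x/\sigma)]+Ck^{-1/6}.$$

Adding the inequalities for $x$ and $-x$ proves (5). ∎

### C. The smallest clubs fluctuate or disappear

Put $\eta=1/(16(M+1))$. Call club $j$ *low* if $j<m$ and $\beta_1+\dots+\beta_{j-1}\le\eta$.

**Lemma 4.** *There are $K_0$ and $c_0\in(0,1]$, depending only on $M$ and $\nu$, such that $\mathbb ER_j^2\ge c_0$ for every low club with $k_j\ge K_0$.*

*Proof.* We make club $j$ slightly late, show that it then loses a constant fraction of its members, and bound the cost of this change of measure.

Let $\varepsilon=\lambda/\sqrt{k_j}$, where the constant $\lambda$ is chosen below and $K_0\ge\lambda^2$. Under $\mathbb P'$, give the arrival times of club $j$ the density $1-\varepsilon(1-2u)$, and leave everything else unchanged. These times become stochastically larger, so $p_i'\ge p_i$ for $i\ne j$. Since $j<m$, we have $\beta_j\le1/2$, and (1) gives $p_j'\le p_j-\varepsilon/24$.

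Fix $i>j$ and let $D=A_i-A_j$. By (2) and Lemma 1,

$$\mathbb E'D\ge\frac{\lambda}{24\sqrt{k_j}},\qquad\operatorname{Var}'D\le\frac{272}{k_j}.$$

Also $\tau/\theta\le\nu/\sqrt{k_j}$. Choose $\lambda\ge48\nu$ so large that $272\cdot48^2/\lambda^2\le2\eta$. Chebyshev's inequality gives $\mathbb P'(D\le\tau/\theta)\le2\eta$. Lemma 2, applied under $\mathbb P'$, then gives

$$\mathbb E'\psi_{ij}\ge16\eta-4\eta-Ck_j^{-1/2}\ge8\eta$$

once $K_0$ is large enough.

The clubs before $j$ have total share at most $\eta$. Those after $j$ have total share at least $1/2-\eta\ge3/8$. Therefore $\mathbb E'R_j\le\frac N{N-1}(\eta-3\eta)\le-2\eta$.

The likelihood ratio $\mathcal L=d\mathbb P'/d\mathbb P$ satisfies $\mathbb E\mathcal L^2=(1+\varepsilon^2/3)^{Mk_j}\le e^{M\lambda^2/3}$. By Cauchy–Schwarz,

$$4\eta^2\le(\mathbb E[\mathcal LR_j])^2\le e^{M\lambda^2/3}\,\mathbb ER_j^2 .\qquad∎$$

**Lemma 5.** *For every $K$ there is $c_1=c_1(K,M)\in(0,1]$ with the following property. If $N\ge40K$ and $N>400\nu^2$, each club with fewer than $K$ members disappears in one round with probability at least $c_1$.*

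*Proof.* Let $j$ be such a club. Call a restaurant *busy* on a given day if an agent outside $j$ arrives there before time $1/2$. Each restaurant is busy with probability $1-h_j(1/2)\ge1-e^{-1/4}>1/5$. So at least $N/10$ restaurants are busy with probability at least $1/10$. Given this, with probability at least $40^{-K}$, all members of $j$ visit busy restaurants and arrive after time $1/2$.

Suppose this happens on all $M$ days. Then every member of $j$ has $S_a=0$. The tax conserves food, so $\sum_aS_a\ge N/10$. Since $S_a\le1$, at least $N/20$ agents have $S_a\ge1/20>\tau$. With probability at least $40^{-K}$, every member of $j$ is paired with one of these agents, and the club disappears. ∎

### D. Proof of Theorem 2

Let

$$U=\sum_{j\le m}\sqrt{k_j},\qquad W=\sum_{j<m}\sqrt{k_j}.$$

For a constant $K\ge K_0$, let $m_K$ count the clubs $j<m$ with $k_j<K$. Primes now denote values after one round.

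For $|R|\le1$,

$$1+\frac R2-\sqrt{1+R}=\frac{R^2}{2(1+\sqrt{1+R})^2}\ge\frac{R^2}{12}.$$

By (4) and Jensen's inequality,

$$\mathbb EU'-U\le\frac12\sum_j\sqrt{k_j}\,\mathbb ER_j-\frac1{12}\sum_j\sqrt{k_j}\,\mathbb ER_j^2. \tag{7}$$

For the first sum, antisymmetry and Lemma 3 give

$$\begin{aligned}\sum_j\sqrt{k_j}\,\mathbb ER_j&=\sum_{j<i}\frac{k_ik_j}{N-1}\big(k_j^{-1/2}-k_i^{-1/2}\big)(-\mathbb E\psi_{ij})\\&\le\sum_{j<m}\sqrt{k_j}\,\min\{1,Ck_j^{-1/6}\}\ \le\ CK^{-1/6}W+\sqrt K\,m_K .\end{aligned}$$

For the second sum, we claim that $\sum_{j\text{ low}}\sqrt{k_j}\ge\eta W$. This is clear if every $j<m$ is low. Otherwise, the low clubs are the smallest clubs and hold more than $\eta N$ agents. Each agent of club $j$ contributes $k_j^{-1/2}$ to $U$, so these agents contribute at least $\eta U\ge\eta W$. Lemma 4 now gives

$$\sum_j\sqrt{k_j}\,\mathbb ER_j^2\ge c_0\big(\eta W-\sqrt K\,m_K\big).$$

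Fix $K\ge K_0$ so large that $CK^{-1/6}\le c_0\eta/12$. Then (7) becomes

$$\mathbb EU'-U\le-\frac{c_0\eta}{24}W+\sqrt K\,m_K .$$

No new clubs are created, so Lemma 5 gives $\mathbb Em'-m\le-c_1m_K$ for large $N$. Set $\Lambda=\sqrt K/c_1\ge1$ and

$$V=U-\sqrt N+\Lambda(m-1).$$

The terms in $m_K$ cancel, leaving $\mathbb EV'-V\le-c_0\eta W/24$.

We have $V=0$ when $m=1$. When $m\ge2$, we have $1\le V\le(1+\Lambda)W\le(1+\Lambda)N$. Therefore $\mathbb EV'\le(1-c)V$ in every state, where $c=c_0\eta/(24(1+\Lambda))$ depends only on $M$ and $\nu$. Writing $V_t$ for the value after $t$ rounds,

$$\mathbb P(T>t)\le\mathbb EV_t\le(1+\Lambda)Ne^{-ct}.\qquad∎$$

## V. Tolerance and Free Agents

Two examples mark the limits of Theorem 2. The first concerns the tolerance.

**Proposition 3.** *Let $\theta=1$, and start from two clubs of size $N/2$. Then $\mathbb ET\ge\frac12e^{MN\tau^2/4}$. In particular, $\mathbb ET$ is not $O(\log N)$ if $\tau\ge3\sqrt{\log\log N/N}$.*

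*Proof.* Nobody changes club in a round unless $|A_1-A_2|>\tau$. The two clubs make equally many uncontested visits. So, given the restaurants chosen, $\frac{MN}2(A_1-A_2)$ is a sum of at most $MN/2$ independent fair signs. By Hoeffding's inequality, $\mathbb P(|A_1-A_2|>\tau)\le2e^{-MN\tau^2/4}$. The time of the first move is geometric, and $T$ is at least that time. ∎

This agrees with the observation in [5] that, when both clubs redistribute, a single club fails to form at much smaller tolerances.

The second example restores the free group of [4]. Free agents neither coordinate nor share, and a club member who loses a comparison to a free agent becomes free. For one club with share $\beta$, the limiting service probabilities of members and free agents found in [4] can be written as

$$p_g=\int_0^1e^{-(1-\beta)u}\,du,\qquad p_n=\int_0^1(1-\beta u)e^{-(1-\beta)u}\,du .$$

**Proposition 4.** *Let $M=1$ and $\tau=0$. Suppose one club has share tending to $\beta\in(0,1)$ as $N\to\infty$, and all other agents are free. The expected change in its share over one round tends to*

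$$\beta(1-\beta)(p_g-p_n)>0\quad\text{if }\theta=0,\qquad\qquad\beta(1-\beta)(1-2p_n)<0\quad\text{if }0<\theta\le1 .$$

*Proof.* The expected number of mixed pairs is asymptotic to $\beta(1-\beta)N$. For $\theta=0$, the club's expected gain from such a pair is the difference of the two service probabilities, and $p_g>p_n$.

Let $\theta>0$. Since $0<p_g<1$, Lemma 1 shows that with probability tending to one the club has both served and unserved members. Every member's meal then lies strictly between $0$ and $1$. So a member loses to every served free agent and beats every unserved one, and the expected gain per pair tends to $1-2p_n$. Finally,

$$(1-\beta u)e^{-(1-\beta)u}\ge(1-\beta u)(1-(1-\beta)u)>1-u\qquad(0<u\le1),$$

so $p_n>1/2$. ∎

For $\theta=0$ this is the replicator vector field of [4]. The conclusion of [4] that sharing does not affect stability therefore depends on agents responding to expected meals. With one-day comparisons, the tax reverses the sign of that field even when nobody cheats.

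## VI. Conclusions and Future Directions

We bounded the time in which competing dining clubs can merge by pairwise imitation. From lone agents, private rules need at least order $\sqrt{N/\log N}$ days. Under the hypotheses of Theorem 2, any positive fraction of the equalizing tax achieves the optimal order $\log N$. The tax changes no agent's expected meal in a given partition, so the replicator equation cannot detect this separation.

Several questions remain. We have not proved a matching upper bound for Theorem 1. The constant in Theorem 2 is large, and we do not know whether $T/\log N$ converges from lone agents, or how the best constant depends on $M$. Our tax is set from each day's outcome, and a rate $\kappa$ fixed in advance would need a separate analysis. It would also be useful to know how many freeloaders the logarithmic bound can withstand.
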